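# How Much Do Decisions Add to a Distance between Predict-then-Optimize Tasks?

Claude

*Autonomous unpublished manuscript*

## Abstract

The decision-aware dataset distance OTD³ compares Predict-then-Optimize (PtO) tasks by adding decision regret to an optimal transport cost. We ask how this term compares with a simpler statistic: the Kullback–Leibler (KL) divergence between the frequencies with which the two tasks take each decision. For log-concave target labels, we prove that the decision component is at most $C\Delta\cdot\mathrm{KL}$. Here $C$ is universal and $\Delta$ is the largest standard deviation of a quality gap between two decisions. The bound requires no margin condition and does not depend on the dimension or the number of decisions. For Gaussian labels the optimal constant is $\sqrt{\pi/8}$. For jointly Gaussian features and labels, we also show that the full OTD³ exceeds its decision-blind counterpart only at second order in the shift. Finally, we derive a regret bound for systematically biased models and the worst-case order of the sampling bias of the decision component.

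## 1 Introduction

Dataset distances help to choose a source task before any model is trained. The Optimal Transport Dataset Distance (OTDD) does this by comparing features and labels (Alvarez-Melis and Fusi, 2020). In PtO problems, however, labels matter through the decisions they induce (Elmachtoub and Grigas, 2022).

Rodriguez-Diaz et al. (2025) therefore introduced OTD³, whose ground cost also charges for the regret of using a source decision on a target instance. The new term helps considerably in some of their experiments and less in others. They leave open when, and by how much, each component contributes.

We approach this question by comparing the decision component with counting. Record how often each decision is optimal in each task, and compute the KL divergence of the two histograms. This ignores which decisions are similar and which mistakes are expensive. Can regret transport be much larger?

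Lipschitz estimates bound it by a multiple of $\sqrt{\mathrm{KL}}$, and for arbitrary labels this cannot be improved. We show that log-concavity removes the square root, uniformly over all problems whose objective is affine in the label.

Our contributions are as follows:

- We prove a dimension-free regret–entropy inequality, with the optimal constant for Gaussian labels.
- We give a sharp bound on the difference between OTD³ and OTDD for Gaussian targets, for all component weights.
- We derive consequences for adaptation and for estimation from samples.

## 2 Related Work

**Regret as a Transport Cost.** Bertsimas and Mundru (2023) use regret transport for scenario reduction. Liu and Liu (2026) study the decision component of OTD³ as the *optimistic decision-focused divergence*. They show that it depends on the source only through its decision histogram, relate it to classical divergences, and prove an $n^{-1/2}$ estimation rate. For bounded labels they bound it linearly in total variation, which gives $\sqrt{\mathrm{KL}}$ by Pinsker's inequality. Our bound is quadratic in a small change of histogram.

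**Curvature of Semi-Discrete Transport.** Our main step is a lower bound on the Hessian of the Kantorovich functional. The bound of Kitagawa et al. (2019) deteriorates with the smallest cell mass. The closest results are the variance inequalities of Delalande and Mérigot (2023) and Letrouit and Mérigot (2024, Theorem 2.1). These avoid that dependence, but require compact support and grow with its diameter. For Top-1 selection with labels uniform on $[0,1]^d$, their constant has order $\sqrt d$ and ours has order one. Letrouit and Manole (2026) prove a different, dimension-free stability estimate in $W_2$ for uniformly log-concave measures, and show that it fails for some log-concave measures. Our inequality holds for all of them.

**Transport and Entropy.** Talagrand (1996) bounds quadratic transport to a Gaussian by relative entropy. Cordero-Erausquin (2017) treats the Bregman cost of a measure's own potential. Regret is the Bregman cost of the optimal value function, which is unrelated to the measure and can have kinks. The link between random utility and transport appears in Chiong et al. (2016). Abernethy et al. (2015) bound the Hessian of an expected maximum from *above* by the choice probabilities, whereas we need the opposite direction.

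**Sampling Bias.** Boïté et al. (2026) obtain a $1/n$ bias for nondegenerate semi-discrete problems. Xu (2026) expresses expected matching costs exactly through Dirichlet weights. We combine that identity with our inequality to get a bound that holds at every sample size and is uniform in the histogram.

## 3 Background

### 3.1 Predict-then-Optimize

A task is a distribution of features and labels $(x,y)$, with $y\in\mathbb R^d$. Unless stated otherwise, the decision set is $\Omega=\{1,\dots,m\}$. Decision $z$ has quality
$$g(z;y)=\langle a_z,y\rangle+b_z .$$
This covers Top-K selection, shortest paths, and linear programs over polytopes. An oracle $w^*(y)$ returns a maximizer, and the regret of $z$ is
$$r(z;y)=g(w^*(y);y)-g(z;y).$$

We write $\mathcal P_S$ and $\mathcal P_T$ for the source and target tasks, and let $(X,Y)\sim\mathcal P_T$ with $\mathbb E|Y|<\infty$. The *decision histograms* $p$ and $q$ are the laws of $w^*(y)$ under $\mathcal P_S$ and $\mathcal P_T$.

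### 3.2 Decision-Aware Dataset Distance

For nonnegative weights, $\mathrm{OTD}^3(\mathcal P_S,\mathcal P_T)$ is the optimal transport cost for the ground cost
$$\alpha_X d_{\mathcal X}(x,x')+\alpha_Y d_{\mathcal Y}(y,y')+\alpha_W\, r(w^*(y);y').$$
The last term is the decision quality disparity of Rodriguez-Diaz et al., evaluated at optimal decisions. It is not symmetric, and we always put the target second. We write OTDD for the transport cost with this term deleted.

Keeping only the last term gives the *decision component*
$$D(p)=\inf\ \mathbb E\,r(Z;Y),$$
where the infimum is over couplings of $Z\sim p$ with $Y$. The function $D$ is convex and $D(q)=0$.

### 3.3 Log-Concave Labels

A distribution is log-concave if it has a log-concave density on some affine subspace. Examples include Gaussians, products of Laplace or Gumbel laws, and uniform laws on convex bodies.

To allow nonlinear dependence on features, we use the maximal correlation $\rho$ between $Y$ and a random variable $\zeta$. It is the least $\rho\ge0$ such that
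$$\mathbb E\operatorname{Var}(h(Y)\mid\zeta)\ge(1-\rho^2)\operatorname{Var}h(Y)\quad\text{for all bounded }h. \tag{1}$$

## 4 Motivating Example

Consider Top-1 selection, where $g(i;y)=y_i$.

Suppose first that the $Y_i$ are independent unit-scale Gumbel variables with arbitrary locations. The classical logit formula gives
$$\mathbb E\max_i(Y_i+\psi_i)-\mathbb E\max_iY_i=\log\sum_iq_ie^{\psi_i}.$$
By transport duality, $D$ is the Legendre transform of this function. Hence
$$D(p)=\mathrm{KL}(p\|q). \tag{2}$$
In this task, solving the transport problem is exactly the same as counting decisions.

Now take two items with $Y_1-Y_2=\pm1$, each sign having probability $1/2$. Then $D(p)=|p_1-\frac12|$, while $\mathrm{KL}(p\|q)\sim2(p_1-\frac12)^2$. Their ratio is unbounded near $q$, because there are no near-ties on which a decision can be changed cheaply.

A general inequality therefore requires enough near-ties to move mass cheaply between any groups of decisions, including very rare ones. We show that log-concavity supplies them.

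## 5 A Regret–Entropy Inequality

All proofs are in the supplementary material.

### 5.1 The Decision Component

**Assumption 5.1.** There is a random variable $\zeta$, with maximal correlation $\rho<1$ to $Y$, such that almost surely the law of $Y$ given $\zeta$ is log-concave and
$$\operatorname{Var}\big(g(z;Y)-g(z';Y)\mid\zeta\big)\le\Delta^2\quad\text{for all }z,z'\in\Omega .$$

If $Y$ is log-concave, take $\zeta$ constant and $\rho=0$. If $Y$ is a function of the features plus log-concave noise, take $\zeta=X$. Nothing is assumed about the source.

**Theorem 5.2.** *There is a universal constant $C$ with the following property. Under Assumption 5.1, put $\tau=C\Delta/(1-\rho^2)$. Then*
$$p\mapsto\tau\sum_ip_i\log p_i-D(p)\quad\text{is convex}, \tag{3}$$
*and every source satisfies*
$$D(p)\le\tau\,\mathrm{KL}(p\|q). \tag{4}$$
*If the conditional laws of $Y$ are Gaussian, one may take $C=\sqrt{\pi/8}$.*

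*Inequality (4) also holds for a compact metric space $\Omega$, provided that $a_z,b_z$ are continuous in $z$ and the target's optimal decision is almost surely unique.*

For example, suppose that cell costs in a grid are independent and log-concave, with variances at most $\sigma^2$. If paths use at most $L$ cells, then $\Delta\le\sigma\sqrt{2L}$, however many paths there are.

For Gaussian labels, Talagrand's inequality gives $D(p)\le\Delta\sqrt{2\,\mathrm{KL}(p\|q)}$. Inequality (4) improves on this whenever $\mathrm{KL}(p\|q)<16/\pi$, by a factor that tends to infinity as the histograms approach each other.

The scale $\Delta$ in (3) is the right one for every log-concave task.

**Proposition 5.3.** *Let $Y$ be log-concave, let $\Delta$ be the largest standard deviation of a quality gap, and let $\tau^*$ be the least $\tau\ge0$ for which (3) holds. Then*
$$\Delta/\sqrt8\le\tau^*\le C\Delta .$$
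*For every Gaussian $Y$, we have $\tau^*=\sqrt{\pi/8}\,\Delta$. The Gaussian constant in (4) cannot be reduced, even with two decisions.*

### 5.2 The Full Distance

A coupling with low regret need not transport features and labels efficiently, so Theorem 5.2 does not by itself control OTD³. For Gaussian targets, one coupling can do both.

**Theorem 5.4.** *Let $\mathcal P_T$ be a nondegenerate Gaussian distribution, and let $d_{\mathcal X},d_{\mathcal Y}$ be induced by norms. Let $\Delta$ be the largest standard deviation of a quality gap under $\mathcal P_T$. For all weights and every source with $\mathrm{KL}(\mathcal P_S\|\mathcal P_T)<\infty$,*
$$\alpha_WD(p)\le\mathrm{OTD}^3(\mathcal P_S,\mathcal P_T)-\mathrm{OTDD}(\mathcal P_S,\mathcal P_T)\le\alpha_W\sqrt{\pi/8}\,\Delta\,\mathrm{KL}(\mathcal P_S\|\mathcal P_T).$$
*The constant is optimal for every choice of weights with $\alpha_W>0$.*

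To interpret this, let $\alpha_X,\alpha_Y>0$ and $\mathcal P_S=(1+\varepsilon f)\mathcal P_T$, with $f$ bounded, centered and nonzero. By Kantorovich–Rubinstein duality, OTDD is a positive multiple of $\varepsilon$. Adding decisions changes it by only $O(\varepsilon^2)$. At fixed weights, the decision term is thus negligible for small shifts of this form, even though the oracle is discontinuous.

### 5.3 Decision Regret Adaptation Bound

In general, $D(p)$ is a lower bound on the target regret of a model whose decisions have law $p$. For a systematically biased model it equals that regret.

**Corollary 5.5.** *Suppose that $Y=f_T(X)$ is log-concave, and let $f=cf_T+\beta$ with $c>0$ and $\beta\in\mathbb R^d$. If $p_f$ is the law of $w^*(f(X))$, then*
$$\mathbb E\,r(w^*(f(X));Y)=D(p_f)\le C\Delta\,\mathrm{KL}(p_f\|q).$$

This covers a narrower family of shifts than the adaptation bound of Rodriguez-Diaz et al. In return, it does not require decision quality to be Lipschitz in the prediction, so it applies to combinatorial problems.

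### 5.4 Estimation from Samples

Let $\widehat D_n$ be the decision component computed from $n$ independent samples of each task. Put $B^2=\mathbb E\,r(Z;Y)^2$, where $Z\sim p$ is independent of $Y$.

**Corollary 5.6.** *Under Assumption 5.1, for every source and every $n\ge1$,*
$$0\le\mathbb E\widehat D_n-D(p)\le\tau\log\Big(1+\frac{2(m-1)}{n+1}\Big),\qquad\operatorname{Var}\widehat D_n\le\frac{2B^2}{n}.$$
*For Top-1 selection among $m\ge2$ i.i.d. standard Gumbel utilities, with $\mathcal P_S=\mathcal P_T$, the bias is at least $\frac14\log(1+m/n)$.*

The Gumbel task has $\Delta=\pi/\sqrt3$. The worst-case bias over log-concave targets therefore has order $\Delta\log(1+m/n)$ for all $m\ge2$ and $n\ge1$. Expected error $\varepsilon$ is reached with $O(B^2/\varepsilon^2+\tau m/\varepsilon)$ samples, whereas the usual bound for bounded semi-discrete costs asks for order $m/\varepsilon^2$.

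## 6 Discussion

For log-concave targets, the decision component of OTD³ is controlled by decision frequencies and one noise scale. For Gaussian targets, its contribution to the full distance is of second order. Discrete labels can behave differently, as Section 4 shows. Our results are theoretical, and we do not claim that existing benchmarks satisfy their assumptions.

Several questions remain. We have not determined the best universal constant in Theorem 5.2 or the best dependence on $\rho$. Theorem 5.4 is proved only for Gaussian targets, and objectives that are nonlinear in the label are not covered.

# Supplementary Material

## A Preamble for Theorem 5.2

### A.1 Results from the Literature

**(N) Needle decomposition.** Fix a strictly convex norm on $\mathbb R^N$, $N\ge2$. Let $\nu$ and $\mu=h\nu$ be probability measures with finite first moments, where $\nu$ has a smooth positive density. Up to a null set, $\mathbb R^N$ can be partitioned into points and open intervals of lines, called needles. There are a 1-Lipschitz function $u$ and a disintegration $\nu=\int\nu_\ell\,d\lambda(\ell)$ into probability measures on the needles such that:

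1. $\int h\,d\nu_\ell=1$ for almost every $\ell$.
2. On almost every interval needle, $u$ is an arclength parameter, and the density of $\nu_\ell$ is the density of $\nu$ times a positive log-concave function.
3. Some optimal plan between $\mu$ and $\nu$ for the norm cost moves mass only within needles.

The Euclidean case is Klartag (2017, Theorems 1.2, 1.4 and 1.5), applied to Lebesgue measure and the difference of the two densities. The general case is the localization theorem of Cavalletti and Mondino (2017; 2020 for infinite reference measures), since a strictly convex normed space is a non-branching $\mathrm{CD}(0,N)$ space. Only Theorem 5.4 uses a non-Euclidean norm.

Given a bounded centered function $f$, we may take $h=1+cf$ for small $c>0$. We then say that the needles *balance* $f$, meaning that $\int f\,d\nu_\ell=0$.

**(I) Isoperimetry on the line.** Let $F$ be the distribution function of a log-concave density with standard deviation $\sigma$ and median $t_0$. Then (Bobkov, 1999)
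$$F'\ge2F'(t_0)\min(F,1-F),\qquad\frac1{\sqrt{12}\,\sigma}\le F'(t_0)\le\frac1{\sqrt2\,\sigma}.$$
Write $\varphi$ and $\Phi$ for the standard Gaussian density and distribution function. If $F'/\varphi$ is log-concave, then $F'\ge\varphi(\Phi^{-1}(F))$ (Bakry and Ledoux, 1996).

**(K) The KLS theorem.** There is a universal $C_P$ such that $\operatorname{Var}_\nu u\le C_P$ for every log-concave $\nu$ with identity covariance and every 1-Lipschitz $u$ (Bizeul et al., 2026, Theorem 1.1). Our Gaussian results do not use this. Using Klartag (2023) instead gives Theorem 5.2 for finite $\Omega$ with $C=O(\sqrt{\log m})$.

**(X) The Dirichlet identity.** Let $c_1,\dots,c_n\in L^1(\nu)$, and let $Y_1,\dots,Y_n$ be i.i.d. with law $\nu$. Let $T(w)$ be the infimum of $\mathbb E\,c_J(Y)$ over couplings of $J\sim w$ and $Y\sim\nu$. Then (Xu, 2026, Section 2)
$$\mathbb E\min_{\pi\in S_n}\frac1n\sum_jc_j(Y_{\pi(j)})=\mathbb E\,T(W),\qquad W\sim\mathrm{Dirichlet}(1,\dots,1).$$
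Only Corollary 5.6 uses this.

### A.2 A One-Dimensional Estimate

For a log-concave density, put $s(F)=\sup F(1-F)/F'$, where the supremum is over the interior of its support.

**Lemma A.1.** *We have $s(F)\le\sqrt3\,\sigma$. If $F'/\varphi$ is log-concave, then $s(F)\le\sqrt{\pi/8}$.*

*Proof.* The first bound is immediate from (I). For the second, compare the planar Gaussian measures of a square and its inscribed disc. This gives $(2\Phi(t)-1)^2\ge1-e^{-t^2/2}$, or equivalently
$$\Phi(t)(1-\Phi(t))\le\tfrac14e^{-t^2/2}=\sqrt{\pi/8}\,\varphi(t).$$
Take $t=\Phi^{-1}(F)$ and apply (I). ∎

### A.3 Curvature of the Expected Optimal Value

**Proposition A.2.** *Let $m\ge2$ and $\varepsilon>0$. Let $V\in\mathbb R^m$ be a log-concave vector plus independent $N(0,\varepsilon^2I)$ noise, and suppose that $\operatorname{Var}(V_i-V_j)\le\Delta^2$ for all $i,j$. Define*
$$Z=\arg\max_iV_i,\qquad G(\psi)=\mathbb E\max_i(V_i+\psi_i),\qquad\mathcal E(v)=v^\top\nabla^2G(0)\,v .$$
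*Then for every $v\in\mathbb R^m$,*
$$\operatorname{Var}(v_Z)\le C\Delta\,\mathcal E(v),$$
*with $C=48\sqrt{3C_P}$ in general and $C=\sqrt{\pi/8}$ if $V$ is Gaussian.*

*Proof.* Gaussian convolution makes $G$ smooth and gives $V$ a smooth positive log-concave density. The derivative $\partial_iG(\psi)$ is the probability that $i$ maximizes $V_i+\psi_i$.

Write $V=\mathbb EV+\operatorname{Cov}(V)^{1/2}\xi$, and let $\nu$ be the law of $\xi$. It is log-concave with identity covariance. Each $V_i$ is an affine function of $\xi$, and $|\nabla V_i-\nabla V_j|\le\Delta$.

**Step 1: reduction to needles.** Take any Euclidean needle decomposition of $\nu$. Let $s_\ell$ be the value of $s$ for $\nu_\ell$ in arclength. We claim that for every $v$,
$$\mathcal E(v)\ge\frac1\Delta\int\frac{\operatorname{Var}_{\nu_\ell}(v_Z)}{s_\ell}\,d\lambda(\ell), \tag{5}$$
where point needles contribute zero.

By Taylor's theorem,
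$$\mathcal E(v)=\lim_{\eta\downarrow0}\frac2{\eta^2}\,\mathbb EJ_\eta,\qquad J_\eta=\max_i(V_i+\eta v_i)-V_Z-\eta v_Z\ge0 .$$
Ties are $\nu$-null, so on almost every interval needle no two of the $V_i$ coincide identically. Fix such a needle, with arclength $t$ and distribution function $F$.

Along it, $Z$ changes at finitely many interior points $t_1<\dots<t_k$. Suppose that it changes from $i$ to $i'$ at $t_j$, and write
$$V_{i'}-V_i=\beta_j(t-t_j),\qquad\delta_j=v_{i'}-v_i .$$
The $\beta_j$ are positive. Their sum telescopes to a difference of two slopes, so $\sum_j\beta_j\le\Delta$.

For small $\eta$, we have $J_\eta\ge(\eta|\delta_j|-\beta_j|t-t_j|)_+$ on the left of $t_j$ if $\delta_j>0$, and on the right if $\delta_j<0$. These triangles have disjoint supports, and $F'$ is continuous at each $t_j$. Hence
$$\liminf_{\eta\downarrow0}\frac2{\eta^2}\int J_\eta\,d\nu_\ell\ge\sum_j\frac{F'(t_j)\,\delta_j^2}{\beta_j}.$$

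On the needle, $v_Z$ is a constant plus $\sum_j\delta_j\mathbf 1\{t>t_j\}$. The triangle inequality in $L^2$ and Cauchy–Schwarz give
$$\operatorname{Var}_{\nu_\ell}(v_Z)\le\Big(\sum_j|\delta_j|\sqrt{F(t_j)(1-F(t_j))}\Big)^2\le\Delta\,s_\ell\sum_j\frac{F'(t_j)\,\delta_j^2}{\beta_j}.$$
Fatou's lemma now proves (5).

**Step 2: the Gaussian case.** Choose needles that balance $v_Z-\mathbb Ev_Z$. Then
$$\operatorname{Var}(v_Z)=\int\operatorname{Var}_{\nu_\ell}(v_Z)\,d\lambda .$$
By (N) and Lemma A.1, $s_\ell\le\sqrt{\pi/8}$. The claim follows from (5).

**Step 3: a capacity estimate.** In the general case, the variance in Step 2 could be concentrated on a few long needles. We avoid this by balancing one level set at a time. The use of $u$ to control the average needle length follows Klartag (2017).

Let $w\in[0,1]^m$ satisfy $\mathbb P(w_Z=0)\ge\frac12$, and put $a=\mathbb P(w_Z=1)$. We claim that
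$$a\le4\sqrt{3C_P}\,\Delta\,\mathcal E(w). \tag{6}$$
We may assume that $a>0$. Choose needles that balance $\mathbf 1\{w_Z=1\}-a$. This function never vanishes, so almost every needle is an interval, and $\nu_\ell(w_Z=1)=a$.

Put $\theta_\ell=\nu_\ell(w_Z=0)$. A variance is half the mean squared difference of two independent copies, so $\operatorname{Var}_{\nu_\ell}(w_Z)\ge a\theta_\ell$.

Since $u$ is arclength on each needle, Lemma A.1, the law of total variance and (K) give
$$\int s_\ell\,d\lambda\le\Big(3\int\operatorname{Var}_{\nu_\ell}u\,d\lambda\Big)^{1/2}\le(3\operatorname{Var}_\nu u)^{1/2}\le\sqrt{3C_P}.$$
By Cauchy–Schwarz and $\theta_\ell\le1$,
$$\frac14\le\Big(\int\theta_\ell\,d\lambda\Big)^2\le\sqrt{3C_P}\int\frac{\theta_\ell}{s_\ell}\,d\lambda .$$
Together with (5), this proves (6).

**Step 4: truncation.** We finish with the truncation method of Maz'ya (1985). For $j\ne i$, the probability $\partial_iG$ is nonincreasing in $\psi_j$. It is unchanged when a constant is added to all coordinates. Therefore
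$$\mathcal E(v)=\sum_{i<j}\kappa_{ij}(v_i-v_j)^2,\qquad\kappa_{ij}=-\partial_{ij}G(0)\ge0 .$$
Subtract a constant from $v$ so that zero is a median of $v_Z$. For $k\in\mathbb Z$, define coordinatewise
$$v^{k,\pm}=\min\{(\pm v-2^k)_+,\,2^k\}.$$
We have $\sum_{k,\pm}|v_i^{k,\pm}-v_j^{k,\pm}|=|v_i-v_j|$, and hence $\sum_{k,\pm}\mathcal E(v^{k,\pm})\le\mathcal E(v)$.

Apply (6) to each $2^{-k}v^{k,\pm}$, multiply by $4^k$ and sum:
$$\sum_k4^k\,\mathbb P(|v_Z|\ge2^{k+1})\le4\sqrt{3C_P}\,\Delta\,\mathcal E(v).$$
For $t>0$, the largest $k$ with $2^{k+1}\le t$ satisfies $2^k>t/4$, so $\sum_k4^k\mathbf 1\{t\ge2^{k+1}\}\ge t^2/12$. The left side above is therefore at least $\mathbb Ev_Z^2/12\ge\operatorname{Var}(v_Z)/12$. ∎

## B Proof of Theorem 5.2

Put $V_i=g(i;Y)$, so that $D(p)=\mathbb E\max_iV_i-\sup_{Z\sim p}\mathbb EV_Z$.

The function $D$ is continuous on the closed simplex. Indeed, changing $p$ to $p'$ requires changing $Z$ only on an event of probability $\frac12\|p-p'\|_1$, and $\|V\|_\infty$ is integrable.

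**Ties.** Given $\zeta$, the gap $V_i-V_j$ is either constant or has a density. Thus $\mathbf 1\{V_i=V_j\}$ has conditional variance zero, and by (1) it is almost surely constant. Merge decisions whose qualities agree almost surely. This leaves $D$ unchanged and can only decrease KL. The original negative entropy is the merged one plus a negative conditional entropy, which is convex in $p$. It therefore suffices to prove (3) and (4) when ties are null and $m\ge2$.

**Smoothing.** Let $\Gamma$ be an independent standard Gaussian vector and put $V^\varepsilon=V+\varepsilon\Gamma$. Define $D_\varepsilon$, $q_\varepsilon$ and $G$ from $V^\varepsilon$. Then
$$\sup_p|D_\varepsilon(p)-D(p)|\le2\varepsilon\,\mathbb E\|\Gamma\|_\infty,\qquad q_\varepsilon\to q\quad\text{as }\varepsilon\downarrow0 .$$
Inequality (1) persists for functions of $V^\varepsilon$. To see this, put $\bar h(Y)=\mathbb E[h(V^\varepsilon)\mid Y]$. Then
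$$\operatorname{Var}\mathbb E[h(V^\varepsilon)\mid\zeta]=\operatorname{Var}\mathbb E[\bar h(Y)\mid\zeta]\le\rho^2\operatorname{Var}\bar h(Y)\le\rho^2\operatorname{Var}h(V^\varepsilon).$$

Let $Z_\psi=\arg\max_i(V_i^\varepsilon+\psi_i)$. Apply Proposition A.2 to $V^\varepsilon+\psi$ conditionally on $\zeta$, and average. Differentiation commutes with the average because the smoothed maximum has bounded derivatives. We obtain
$$v^\top\nabla^2G(\psi)\,v\ge\frac{\operatorname{Var}(v_{Z_\psi})}{\tau_\varepsilon},\qquad\tau_\varepsilon=\frac{C\sqrt{\Delta^2+2\varepsilon^2}}{1-\rho^2}. \tag{7}$$
Every decision has positive probability after smoothing, so $\nabla^2G$ is positive definite on $\mathbf 1^\perp$.

**Duality.** Let $p$ lie in the open simplex. Since $G(\psi)\ge\max_i\psi_i-\mathbb E\|V^\varepsilon\|_\infty$, the function $G(\psi)-\langle p,\psi\rangle$ is coercive on $\mathbf 1^\perp$. At its unique minimizer $\psi(p)$ we have $\nabla G=p$, which means that $Z_{\psi(p)}\sim p$.

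Every $Z\sim p$ satisfies $\mathbb EV_Z^\varepsilon\le G(\psi)-\langle p,\psi\rangle$, with equality for $\psi=\psi(p)$ and $Z=Z_{\psi(p)}$. Hence
$$D_\varepsilon(p)=G(0)+\sup_\psi\{\langle p,\psi\rangle-G(\psi)\}.$$
By the inverse function theorem, $D_\varepsilon$ is smooth on the open simplex. Its gradient is $\psi(p)$, and its Hessian is the inverse of $\nabla^2G(\psi(p))$ on $\mathbf 1^\perp$.

For $\eta\perp\mathbf 1$, Cauchy–Schwarz gives $\langle\eta,v\rangle^2\le\operatorname{Var}_p(v)\sum_i\eta_i^2/p_i$. Together with (7), this yields
$$\eta^\top\nabla^2D_\varepsilon(p)\,\eta=\sup_v\{2\langle\eta,v\rangle-v^\top\nabla^2G(\psi(p))\,v\}\le\tau_\varepsilon\sum_i\frac{\eta_i^2}{p_i}.$$
The right side is the Hessian form of $\tau_\varepsilon\sum_ip_i\log p_i$. This proves (3) for $D_\varepsilon$ on the open simplex, and on the closed simplex by continuity.

The function $\tau_\varepsilon\mathrm{KL}(\cdot\|q_\varepsilon)-D_\varepsilon$ is therefore convex. Its value and gradient vanish at $q_\varepsilon$, since $\psi(q_\varepsilon)=0$, so it is nonnegative. Letting $\varepsilon\downarrow0$ proves (3) and (4).

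**Compact decision sets.** Assume that $\mathrm{KL}(p\|q)<\infty$. Let $\widetilde Y$ have the law of $Y$ reweighted by $\frac{dp}{dq}(w^*(y))$. Then $w^*(\widetilde Y)\sim p$, and the KL divergence of $\widetilde Y$ from $Y$ equals $\mathrm{KL}(p\|q)$.

Choose increasing finite sets $\Omega_k$ with dense union, with oracles $w_k$ and regrets $r_k$. The finite case and data processing give couplings of $\widetilde Y$ and $Y$ with
$$\mathbb E\,r_k(w_k(\widetilde Y);Y)\le\tau\,\mathrm{KL}(p\|q)+1/k .$$
Uniqueness of the maximizer implies that $w_k(\widetilde Y)\to w^*(\widetilde Y)$ almost surely. Consequently
$$|r(w^*(\widetilde Y);Y)-r_k(w_k(\widetilde Y);Y)|\le e_k(\widetilde Y)\,(1+|Y|),$$
where the $e_k$ are uniformly bounded and tend to zero almost surely. Since $|Y|$ is integrable, the expectation of the right side tends to zero uniformly over couplings. This proves (4). ∎

## C Proof of Proposition 5.3

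The upper bounds follow from Theorem 5.2, and we may assume that $\Delta>0$. Choose $i,j$ such that $V_i-V_j$ has standard deviation $\Delta$, and let $F$ be its distribution function.

For $p_t=te_i+(1-t)e_j$, an optimal coupling takes decision $i$ on the upper $t$-fraction of values of $V_i-V_j$. Thus
$$D(p_t)=\mathbb E\,r(j;Y)-\int_{1-t}^1F^{-1}(\omega)\,d\omega .$$
At $t=\frac12$ its second derivative is $1/F'(t_0)$, where $t_0$ is the median. The negative entropy has second derivative $4$ there. Hence $\tau^*\ge1/(4F'(t_0))$. By (I), this is at least $\Delta/\sqrt8$, and for a Gaussian it equals $\sqrt{\pi/8}\,\Delta$.

If there are only two decisions and their gap is a centered Gaussian, then $q=p_{1/2}$. The same computation gives
$$\frac{D(p_t)}{\mathrm{KL}(p_t\|q)}\longrightarrow\sqrt{\pi/8}\,\Delta\qquad\text{as }t\to\tfrac12, \tag{8}$$
which proves the last claim. ∎

## D Proof of Theorem 5.4

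The lower bound holds because the infimum of a sum is at least the sum of the infima.

For the upper bound, change coordinates affinely so that $\nu=\mathcal P_T$ is standard Gaussian. Quality gaps then have Euclidean gradients of length at most $\Delta$. Identify decisions with the same quality function, and write $\mu=\mathcal P_S=h\nu$. Finite relative entropy implies that $\mu$ has a finite first moment.

The feature-label cost is induced by a seminorm. Add $\varepsilon$ times the Euclidean norm to obtain a strictly convex norm, and apply (N). The measures $\mu_\ell=h\nu_\ell$ are probabilities, and
$$\int\mathrm{KL}(\mu_\ell\|\nu_\ell)\,d\lambda=\mathrm{KL}(\mu\|\nu). \tag{9}$$
Couple $\mu_\ell$ and $\nu_\ell$ monotonically on each needle. Monotone couplings minimize the distance cost on a line, so by part 3 of (N) the resulting plan is optimal for the perturbed norm. Its feature-label cost is therefore at most $\mathrm{OTDD}+O(\varepsilon)$.

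It remains to bound the regret of this plan. Point needles contribute nothing. Parametrize an interval needle by Euclidean arclength, and let $F_\mu$ and $F$ be the distribution functions of $\mu_\ell$ and $\nu_\ell$. By Lemma A.1,
$$(F^{-1})'(\omega)\le\frac{\sqrt{\pi/8}}{\omega(1-\omega)} .$$
Define $t_j$ and $\beta_j$ as in Step 1 of Proposition A.2, so that $\sum_j\beta_j\le\Delta$. Away from the breakpoints, the decision that is optimal at $t$ has regret at $t'$ equal to
$$\sum_j\beta_j\,|t'-t_j|\,\mathbf 1\{t_j\text{ lies between }t\text{ and }t'\}.$$

The monotone coupling is $t=F_\mu^{-1}(\omega)$ and $t'=F^{-1}(\omega)$, with $\omega$ uniform on $(0,1)$. Up to a null set, the $j$th indicator equals one exactly when $\omega$ lies between $a=F(t_j)$ and $b=F_\mu(t_j)$. In either order of $a$ and $b$, the expected coefficient of $\beta_j$ is
$$\int_a^b\!\!\int_a^\omega(F^{-1})'(v)\,dv\,d\omega\le\sqrt{\pi/8}\,\Big(b\log\frac ba+(1-b)\log\frac{1-b}{1-a}\Big).$$
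By data processing, the expression in parentheses is at most $\mathrm{KL}(\mu_\ell\|\nu_\ell)$. Sum over $j$, integrate using (9), and let $\varepsilon\downarrow0$. This proves the upper bound.

For optimality, take two decisions with a centered gap, and obtain $\mathcal P_S$ by reweighting $\mathcal P_T$ by $(p_t/q)(w^*(y))$. Then $\mathrm{KL}(\mathcal P_S\|\mathcal P_T)=\mathrm{KL}(p_t\|q)$. The lower bound and (8) show that the constant cannot be reduced. ∎

## E Proofs of Corollaries 5.5 and 5.6

### E.1 Corollary 5.5

The decision $Z_f=w^*(cY+\beta)$ maximizes $V_i+\psi_i$, where
$$\psi_i=(\langle a_i,\beta\rangle+b_i)/c-b_i$$
is deterministic. Any other $Z\sim p_f$ has $\mathbb E\psi_Z=\mathbb E\psi_{Z_f}$, and hence $\mathbb EV_Z\le\mathbb EV_{Z_f}$. So $Z_f$ attains $D(p_f)$, and (4) applies. ∎

### E.2 Corollary 5.6

**Bias.** Let $Z_1,\dots,Z_n$ be the sampled source decisions. Condition on them and apply (X) with $c_j=r(Z_j;\cdot)$. This gives
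$$\mathbb E\widehat D_n=\mathbb E\,D(U),\qquad U=\sum_jW_je_{Z_j},\qquad\mathbb EU=p .$$
Jensen's inequality, applied to $D$ and to the function in (3), yields
$$0\le\mathbb E\,D(U)-D(p)\le\tau\,\mathbb E\,\mathrm{KL}(U\|p).$$
Given that decision $i$ was sampled $k_i$ times, $U_i$ has law $\mathrm{Beta}(k_i,n-k_i)$, interpreted as a point mass if $k_i\in\{0,n\}$. Thus
$$\mathbb EU_i^2=\frac{\mathbb E\,k_i(k_i+1)}{n(n+1)}=\frac{(n-1)p_i^2+2p_i}{n+1}.$$
Concavity of the logarithm now gives
$$\mathbb E\,\mathrm{KL}(U\|p)\le\log\sum_{i:\,p_i>0}\frac{\mathbb EU_i^2}{p_i}\le\log\Big(1+\frac{2(m-1)}{n+1}\Big).$$

**Variance.** Let $\pi$ be an optimal matching. Since regret is nonnegative, replacing $Z_j$ by an independent copy $Z'$ increases $\widehat D_n$ by at most $r(Z';Y_{\pi(j)})/n$. The expected sum of the squares of these bounds is $B^2/n$. The same holds for replacing target samples. The one-sided Efron–Stein inequality gives $\operatorname{Var}\widehat D_n\le2B^2/n$.

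**Lower bound.** In the Gumbel task, $p=q$ is uniform, and by (2) the bias equals $\mathbb E\,\mathrm{KL}(U\|p)$. Writing $H_k$ for the harmonic numbers, we have
$$\mathbb E[U_i\log U_i\mid k_i]=\frac{k_i}n(H_{k_i}-H_n).$$
By size-biasing the binomial law, the bias is $\log m+\mathbb EH_{1+N_{n-1}}-H_n$, where $N_j\sim\mathrm{Bin}(j,1/m)$.

Put $\theta=1-1/m$. Then
$$\mathbb E\frac1{1+N_{j-1}}=\frac{m(1-\theta^j)}j,\qquad\mathbb EH_{N_j}-\mathbb EH_{N_{j-1}}=\frac{1-\theta^j}j,\qquad\log m=\sum_{j\ge1}\frac{\theta^j}j .$$
Substituting these identities, and using $\theta^j\ge\frac14$ for $j\le m$, we find that the bias equals
$$\sum_{j\ge1}\frac{\theta^j}{\max(j,n)}\ge\frac14\sum_{j=1}^m\frac1{n+j-1}\ge\frac14\log\Big(1+\frac mn\Big).$$
This completes the proof. ∎
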